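# On the Limits of Merging Relays in Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Effros and Jalali gave conditions under which several relays can be merged into one, a Y-network, without changing the capacity region of the network around them. We ask whether such conditions are also necessary. We consider acyclic networks of noiseless links with independent messages and ordinary message demands, and components with at least two inputs and one output. For components in which each relay has a single outgoing link, we show that merging preserves the capacity region of every surrounding network if and only if each relay satisfies one explicit inequality. In particular, the known thresholds for two-input chains are exact whenever the merged relay is compressing, that is, has less output capacity than total input capacity. We also show that two parallel families of compressing Y-networks are equivalent if and only if they agree after proportional members are merged. The obstructions we find can be invisible to linear codes.

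## I. Introduction

Computational bounds on network coding capacity are practical only for small networks, so it is useful to know when part of a network can be replaced by something simpler. Building on the equivalence theory of [2], Ho, Effros and Jalali [1] found families of components whose relays can be merged into one with no effect on capacity. Other capacity-preserving reductions appear in [3].

A typical result of [1] concerns two relays in series. One input feeds the first relay at rate $a$, and another feeds the first and second relays at rates $b$ and $b'$. The link between the relays has capacity $d$, and the second relay has an output link of capacity $c$. The relays can be merged if
$$d\ \ge\ d^*\triangleq\beta a+(1-\beta)c,\qquad \beta\triangleq\frac{b'}{b+b'}.\tag{1}$$
This threshold comes from time sharing. Its necessity is supported in [1] only by one example, for one choice of capacities, in which the sink demands a function of the inputs.

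In this paper we ask whether a network that only delivers messages can detect such thresholds. There is reason to doubt it. Take $a=b=b'=1$ and $c=2$, so that $d^*=3/2$. For linear codes, $d=1$ is enough. Indeed, for a linear map $(x,z)\mapsto Mx+M'z$ with $2n$ output coordinates, choose the coordinates so that $Mx$ occupies the first $n$. The second input can then send the first half of $M'z$ to the first relay and the other half to the second.

We prove that the threshold is nevertheless exact. If $c<a+b+b'$ and $d<d^*$, then merging the relays strictly enlarges the capacity region of some network. More generally, we determine when all relays can be merged for every single-output component with at least two inputs whose relays each have one outgoing link (Theorem 2). We also classify parallel families of compressing Y-networks up to equivalence (Theorem 3).

Converses for network computing, such as [4], [5], do not apply here, because they assume that the target function is prescribed. A surrounding network is free to choose any code that achieves its rates. What it can prescribe, by a construction of Chan and Grant [7], is a list of joint entropies. We therefore need functions whose hardness follows from entropy values alone. Pairs of random variables with nearly the rigidity we need arise from expanders [8], but there rigidity is a property of the particular distribution. Our starting point is the observation in [9]–[11] that auxiliary variables can certify the absence of common information. Our main technical step turns such a weak certificate into certificates with asymptotically sharp constants.

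Section II gives the model, and Section III relates bounding networks to entropy profiles. Section IV constructs two test functions. Section V applies them to merging, and Section VI to parallel Y-networks. Section VII concludes.

## II. System model

We use the network model of [1]. A network is a finite acyclic directed graph whose links $e$ are noiseless and have capacities $C_e>0$. Sources hold independent uniform messages, and each sink demands some of them. In a code of block length $n$, link $e$ carries one of at most $2^{nC_e}$ values, determined by what its tail holds or receives. The capacity region $\mathcal R$ is the closure of the set of rate vectors achievable with vanishing error probability.

A *component* $\mathcal N$ is an acyclic capacitated graph with inputs $x_1,\dots,x_k$, an output $y$, and relays. Throughout, $k\ge2$. Inputs have no incoming links, $y$ has no outgoing links, and every node lies on a path from an input to $y$. We write $\rho\mathcal N$ for $\mathcal N$ with all capacities multiplied by $\rho$.

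A *host* $\mathcal H$ is a network containing nodes $x_1,\dots,x_k,y$, with no path from $y$ to any $x_i$. Attaching $\mathcal N$ at these nodes gives a network $\mathcal H[\mathcal N]$. We write
$$\mathcal N\preceq\mathcal N'\quad\text{if}\quad \mathcal R(\mathcal H[\mathcal N])\subseteq\mathcal R(\mathcal H[\mathcal N'])\ \text{ for every host }\mathcal H.$$
The components are *equivalent* if this relation holds in both directions. The bounding models of [1] must reproduce every function that the original component can compute, which implies $\preceq$. Our converses therefore apply to those models too.

The Y-network $Y(\mathbf a;c)$, where $\mathbf a=(a_1,\dots,a_k)$, has one relay, with a link of capacity $a_i>0$ from each $x_i$ and a link of capacity $c>0$ to $y$. Let $a_J=\sum_{j\in J}a_j$ and $\bar a=\sum_j a_j$. The Y-network is *compressing* if $c<\bar a$.

Juxtaposed variables denote tuples. We write $X_{<l}$ for $(X_j)_{j<l}$ and $X_{-i}$ for $(X_j)_{j\ne i}$.

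## III. Bounding networks and entropy profiles

All our positive results use the time-sharing argument of [1], which we state in terms of flows, as in [6].

**Lemma 1.** *Let $w$ be a probability distribution on the relays and the output of $\mathcal N$. Suppose that $\mathcal N$ can simultaneously route, for all $v$ and $i$, a flow of value $w(v)a_i$ from $x_i$ to $v$ and a flow of value $w(v)c$ from $v$ to $y$. Then $Y(\mathbf a;c)\preceq\mathcal N$. The same holds for several Y-networks in parallel, each with its own $w$, if all their flows can be routed together.*

*Proof.* Take a code for $\mathcal H[Y(\mathbf a;c)]$ with block length $n$ and error probability $\epsilon$, and run $m$ independent copies. Evaluate the relay function of $w(v)m+O(1)$ copies at $v$. Distribute their inputs and outputs over the paths of a flow decomposition, in proportion to the path flows. Link $e$ then carries at most $n(mC_e+O(1))$ bits, so block length $n(m+O(1))$ suffices. The error probability is at most $m\epsilon$. Let $\epsilon\to0$ and then $m\to\infty$. Parallel Y-networks are treated in the same way. ∎

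For the converses we use almost entropic polymatroids, which we call *profiles*. A profile is a limit of entropy functions $J\mapsto H(\xi_J)$ of finitely valued random variables indexed by a fixed finite set. Profiles form a closed convex cone [12].

We call the elements of the index set *variables* and use the usual notation $H$ and $I$ for them. Independence means additivity of entropy. We write $A\le B$ if $H(A|B)=0$, and $A\equiv B$ if also $B\le A$. An *extension* of a profile is a profile on more variables that restricts to it. Any tuple can be named as a new variable.

A random tuple is *quasi-uniform* if each subtuple is uniform on its support. By the theorem of Chan and Yeung [13], and by taking independent copies, every profile $h$ has quasi-uniform realizations $\xi=\xi^{(n)}$ with
$$H(\xi_J)=nh(J)+o(n)\quad\text{for all }J.\tag{2}$$

**Lemma 2.** *Profiles admit the following extensions.*

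*(a) Given $A,B$, one can add a variable $[A|B]\le A$, of entropy $H(A|B)$, such that $A\le[A|B]\,B$. It is independent of $B$.*

*(b) Given $A,B,T$, one can add $T'\le AB$ such that $H(F|T')=H(F|T)$ for $F=A,\ B,\ AB$.*

*(c) Suppose two profiles share exactly the variables $A_1,\dots,A_r$, which are independent and have the same entropies in both. Then they have a common extension in which their sets of variables are independent given $A_1\cdots A_r$.*

*Proof.* Part (a) is Slepian–Wolf coding [14]. Part (b) is the Ahlswede–Körner lemma [11], in the form of [15, Lemma 2]. For $m$ independent copies of a random tuple, these results give the stated entropies up to $o(m)$. Apply them to tuples approximating the profile, normalize, and pass to a convergent subsequence.

For (c), take independent realizations $\xi,\xi'$ as in (2). Regard $\xi_{A_i}$ and $\xi'_{A_i}$ as elements of a cyclic group of order $2^{nH(A_i)+o(n)}$, and let $\Delta=(\xi_{A_i}-\xi'_{A_i})_i$. Each of $H(\Delta)$, $H(\Delta|\xi)$ and $H(\Delta|\xi')$ equals $n\sum_iH(A_i)+o(n)$. Thus conditioning on $\Delta$ changes the entropies within either tuple by $o(n)$.

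Given $\Delta$, the variables $\xi_{A_i}$ and $\xi'_{A_i}$ determine each other. Given these variables as well, $\xi$ and $\xi'$ are independent. The function $H(\cdot|\Delta)/n$ is a profile by convexity, and a subsequential limit is the required extension. ∎

We call operation (c) *gluing along* $A_1,\dots,A_r$.

A *code for $(X_1,\dots,X_k;W)$ on $\mathcal N$* in a profile is a family of variables $U_e$, one for each link, with $H(U_e)\le C_e$ and the following properties:

1. If $e$ leaves $x_i$, then $U_e\le X_i$.
2. If $e$ leaves a relay $v$, then $U_e\le(U_f: f\text{ enters }v)$.
3. $W\le(U_f:f\text{ enters }y)$.

**Lemma 3.** *Let $\mathcal N\preceq\mathcal N'$ and $\rho>0$. Suppose a profile contains a code for $(X_1,\dots,X_k;W)$ on $\rho\mathcal N$, where the $X_i$ and $W$ have positive entropy. Then some extension contains a code for the same variables on $\rho\mathcal N'$.*

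The proof adapts the construction of [7] and is given in Appendix A.

## IV. Two test functions

We say that a profile *forces* a statement about $T$ if the statement holds for every variable $T$ of every extension. Whatever a profile forces is also forced by its extensions.

Both constructions start from one distribution. For $n\ge2$ and $t=1/(2n)$, let $A_0,B_0,V_1,\dots,V_n$ take values in $\{\pm1\}$ with probabilities
$$2^{-n-2}\Big(1+t(a+b)\sum_jv_j+t^2ab\Big).$$
These numbers are positive and sum to one. The marginal of $(A_0,B_0,V_j)$ is $\frac18(1+tav_j)(1+tbv_j)$, and the marginal of $(V_1,\dots,V_n)$ is uniform. Hence
$$I(A_0;B_0)>0,\qquad I(A_0;B_0|V_j)=0\ \text{ for all }j,\qquad V_1,\dots,V_n\text{ are independent}.\tag{3}$$
For $n=2$ this is a conditionally independent pair in the sense of [9], [10].

### A. A substitute for the inner product

If the inner product of two binary vectors is constant on a rectangle, the two sides of the rectangle together have at most one vector's worth of entropy. We now construct a profile that forces the analogous tradeoff. The idea is that (3) gives a nontrivial convex tradeoff, and a short piece of a convex curve is nearly straight.

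**Lemma 4.** *For every $\epsilon>0$ there is a profile with variables $A,B$, where $H(A|B)$ and $H(B|A)$ are positive, that forces*
$$I(A;B|T)=0\quad\Longrightarrow\quad\frac{H(A|T)}{H(A|B)}+\frac{H(B|T)}{H(B|A)}\le1+\epsilon.\tag{4}$$

*Proof.* Say that $T$ lies *between* $A$ and $B$ if $T\le AB$ and $I(A;B|T)=0$. By Lemma 2(b), it suffices to force (4) for such $T$. For such $T$,
$$H(A|B)=H(A|T)+H(T|B),\tag{5}$$
and the same holds with $A$ and $B$ exchanged. Moreover, any $T'$ between $T$ and $B$ lies between $A$ and $B$. Indeed, $T'\le TB\le AB$, and
$$I(A;B|T')\le I(T;B|T')+I(A;B|TT')\le I(A;BT'|T)=0.$$
By symmetry, the same is true of any $T'$ between $A$ and $T$.

Start from (3) with $n=2$, and put $\kappa=I(A_0;B_0)$. We use an inequality from [11]. For any $T$,
$$H(T|V_j)\le I(TB_0;A_0|V_j)+H(T|A_0)\le H(T|B_0)+H(T|A_0).$$
Independence of $V_1,V_2$ gives $H(T)\le H(T|V_1)+H(T|V_2)$. If $T$ lies between $A_0$ and $B_0$, then $H(T)\ge\kappa$, and so
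$$H(T|A_0)+H(T|B_0)\ge\kappa/2.\tag{6}$$

Choose $\lambda_1,\dots,\lambda_m$ with $0<\lambda_1<\kappa/4$, $\lambda_{j+1}=(1+\epsilon)\lambda_j$ and $\lambda_m>4/\kappa$. Put $T_0=A_0$. For $j=1,\dots,m$, extend the current profile by a variable $T_j$ between $T_{j-1}$ and $B_0$. Among all such extensions, choose one minimizing
$$H(T_j|T_{j-1})+\lambda_jH(T_j|B_0).$$
The minimum exists because these extensions form a nonempty compact set.

Fix $1\le j<m$, and let $u=H(T_{j+1}|T_j)$ and $v=H(T_j|T_{j+1})$. By (5),
$$H(T_j|B_0)=v+H(T_{j+1}|B_0).$$
Since $T_j$ is a candidate at step $j+1$, we get $u\le\lambda_{j+1}v$.

Now let $T$ lie between $T_j$ and $T_{j+1}$ in any extension, and put $s=H(T|T_j)$ and $s'=H(T|T_{j+1})$. Then $T$ lies between $T_{j-1}$ and $B_0$, so it is a candidate at step $j$. Also,
$$H(T|T_{j-1})\le H(T_j|T_{j-1})+s,\qquad H(T|B_0)\le s'+H(T_j|B_0)-v.$$
Minimality gives $s+\lambda_js'\ge\lambda_jv$. Taking $T=T_{j+1}$ shows that $u\ge\lambda_jv$, so $u$ and $v$ are both zero or both positive. If they are positive, every such $T$ satisfies
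$$\frac su+\frac{s'}v\ge\frac{s+\lambda_js'}{\lambda_{j+1}v}\ge\frac1{1+\epsilon}\ge1-\epsilon.$$
By (5), $H(T_j|T)=v-s'$ and $H(T_{j+1}|T)=u-s$. Thus (4) holds with $A=T_j$ and $B=T_{j+1}$.

It remains to exclude the case in which $u=v=0$ for every $j$. In that case $T_1\equiv T_m$. Comparing $T_1$ with the candidate $A_0$ gives $H(T_1|A_0)\le\lambda_1$. Comparing $T_m$ with the candidate $B_0$ gives $H(T_m|B_0)\le1/\lambda_m$. These bounds contradict (6). ∎

We next turn this pair into a function with inputs of prescribed sizes and a very small output.

**Lemma 5.** *For all $e,z,\epsilon>0$ there is a profile with independent variables $E,S,Z$ and a variable $G\le ESZ$, where $H(E)=e$, $H(Z)=z$ and $H(S),H(G)\le\epsilon$, that forces*
$$I(ES;ZG|T)=0\quad\Longrightarrow\quad\frac{H(E|T)}{H(E)}+\frac{H(Z|T)}{H(Z)}\le1+\epsilon.\tag{7}$$

*Proof.* Take $A,B$ from Lemma 4, with $v=H(A|B)$, $u=H(B|A)$ and $\iota=I(A;B)$. Add the variables
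$$E'=[A|B],\quad Z'=[B|A],\quad S'=[A|E'],\quad G'=[B|Z'].$$
Their entropies are $v,u,\iota,\iota$. We have $A\equiv E'S'$, $B\equiv Z'G'$, and $E'Z'S'\equiv AB\equiv E'Z'G'$. Since $H(AB)=u+v+\iota$, the variables $E',Z',S'$ are independent.

Glue $L$ copies in a chain, identifying $G'$ of each copy with $S'$ of the next. Call the four variables of copy $l$ respectively $E_l,Z_l,S_{l-1},S_l$. Then $S_0$ and all the $E_l,Z_l$ are independent. Given $E_lZ_l$, each of $S_{l-1},S_l$ determines the other. Put $E=(E_l)_l$, $Z=(Z_l)_l$, $S=S_0$ and $G=S_L$.

Suppose that $I(ES;ZG|T)=0$. As in direct-sum arguments for communication complexity [16], let $T_l=TZ_{<l}E_{>l}$. Then $ES$ and $ZG$ remain independent given $T_l$. Running the chain forward gives $S_{l-1}\le EST_l$, and running it backward gives $S_l\le ZGT_l$. Hence $I(E_lS_{l-1};Z_lS_l|T_l)=0$, and (4) yields
$$\frac{H(E_l|T_l)}v+\frac{H(Z_l|T_l)}u\le1+\epsilon.$$
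Since $E$ and $Z$ are independent given $T$, the numerators equal $H(E_l|TE_{>l})$ and $H(Z_l|TZ_{<l})$. Averaging over $l$ proves (7), with $H(E)=Lv$, $H(Z)=Lu$ and $H(S)=H(G)=\iota$.

To adjust the ratio of the input sizes, take independent variables $E^1,\dots,E^m$ of entropy $Lv$ and $Z^1,\dots,Z^n$ of entropy $Lu$. Glue a separate chain along each pair $(E^\mu,Z^\nu)$, and let $E,Z,S,G$ now denote the full tuples. Each chain's $S$-variable is independent of everything introduced before it, so $E,S,Z$ are independent. Averaging the $mn$ inequalities and using subadditivity gives (7) again. Now $H(E)=mLv$, $H(Z)=nLu$ and $H(S),H(G)\le mn\iota$.

Choose $m,n$ so that scaling to $H(Z)=z$ gives $(1-\epsilon)e\le H(E)\le e$. Then take $L$ so large that $H(S),H(G)\le\epsilon$ after scaling. Finally, pad $E$ to entropy $e$ with an independent variable. This gives (7) with $2\epsilon$ in place of $\epsilon$, which suffices. ∎

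We use Lemma 5 through the following one-way communication bound. Here $U$ is sent by a node that sees $P=(P_j)_j$ to a node that sees $Q=(Q_j)_j$.

**Lemma 6.** *In an extension of the profile of Lemma 5, let $X_1,\dots,X_k$ be independent, with $Z\le X_i$ and $ES\le X_{-i}$. Suppose that $P_j,Q_j\le X_j$ for all $j$, that $U\le P$, and that $G\le UQ$. Then*
$$\frac{H(E|UQX_i)}{H(E)}\le\frac{I(Z;P_i)}{H(Z)}+\epsilon.$$

*Proof.* Let $T=P_iUQ_{-i}$. Since $T\le P_iX_{-i}$, we have $I(X_i;X_{-i}T|P_i)=0$. Therefore $I(X_i;X_{-i}|T)=0$ and $H(Z|T)=H(Z|P_i)$. As $G\le TX_i$, it follows that $I(ES;ZG|T)=0$. Apply (7), and use $T\le UQX_i$. ∎

### B. A substitute for random sampling

The second function behaves like a random $\delta$-fraction of its input, selected by a short seed.

**Lemma 7.** *For all $z,\epsilon>0$ and $\delta\in[0,1]$ there is a profile with independent variables $Z,R$ and a variable $D\le ZR$, where $H(Z)=z$, $H(R)\le\epsilon$ and $H(D)\le\delta z+\epsilon$, that forces*
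$$T\le Z\quad\Longrightarrow\quad H(D|TR)\ge\delta H(Z|T)-\epsilon.$$

*Proof.* Fix a small $\gamma>0$, and start from (3) with $n\ge1/\gamma$. Let $\eta$ be the supremum of $I(T;B_0)/H(T)$ over all extensions and all $T\le A_0$ of positive entropy. For such $T$ we have $I(T;B_0)\le I(T;V_j)$ and $\sum_jI(T;V_j)\le H(T)$. Hence $0<\eta\le\gamma$.

Choose $r\ge1$ with $|1-(1-\eta)^r-\delta|\le\gamma$. Then choose an extension with a variable $A\le A_0$ whose ratio $\eta'=I(A;B_0)/H(A)$ satisfies $(1-\eta')^r\le(1-\eta)^r+\gamma$. This profile forces
$$I(T;B_0|A)=0\quad\Longrightarrow\quad I(T;B_0)\le\eta I(T;A).\tag{8}$$
To see this, apply Lemma 2(b) to $A,B_0,T$. The resulting $T'\le AB_0$ has $I(T';B_0|A)=0$, so $T'\le A\le A_0$. It also has $H(T')=I(T;A)$ and $I(T';B_0)=I(T;B_0)$. Thus (8) follows from the definition of $\eta$.

Next, start with a new variable $Z'$ of entropy one. For $l=1,\dots,r$, add $A_l=[Z'|B_1\cdots B_{l-1}]$. Glue a scaled copy of the preceding profile along $A=A_l$, and call its $B_0$-variable $B_l$. Write $B_{<l}=B_1\cdots B_{l-1}$ and $B=B_1\cdots B_r$. The pair $A_lB_l$ is independent of $B_{<l}$, so $I(Z';B_l|B_{<l})=\eta'H(Z'|B_{<l})$. Consequently $I(Z';B)=1-(1-\eta')^r$, and
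$$|I(Z';B)-\delta|\le2\gamma.\tag{9}$$

Suppose that $I(T;B|Z')=0$. Then
$$I(TB_{<l};B_l|A_l)\le I(Z'B_{<l};B_l|A_l)+I(T;B_l|Z'B_{<l})=0.$$
Applying (8) to $TB_{<l}$ gives
$$I(T;B_l|B_{<l})\le\eta I(TB_{<l};A_l)=\eta I(T;Z'|B_{<l}).$$
The left side equals $I(T;Z'|B_{<l})-I(T;Z'|B_{<l}B_l)$. Iterating gives $I(T;Z'|B)\ge(1-\eta)^rI(T;Z')$, and therefore
$$I(T;B)=I(T;Z')-I(T;Z'|B)\le(\delta+\gamma)I(T;Z').\tag{10}$$

Finally, we reuse one seed on many inputs, as is done with extractors [17]. Add $R=[B|Z']$, so that $R\le B\le Z'R$ and $H(B|R)=I(Z';B)$. Glue $L$ copies of this profile along $R$, and write $Z_l,D_l$ for the copies of $Z',B$. The variables $R,Z_1,\dots,Z_L$ are independent. Put $Z=(Z_l)_l$ and $D=(D_l)_l$. By (9),
$$H(D)\le H(R)+L(\delta+2\gamma).$$

Let $T\le Z$ and $T_l=TZ_{<l}$. Then $I(T_l;D_l|Z_l)\le I(Z;R|Z_l)=0$, so (10) applies to $T_l$ in copy $l$. Since $\sum_lI(T_l;Z_l)=H(T)\le L$,
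$$\begin{aligned}H(D|TR)&\ge\sum_lH(D_l|T_lR)\ \ge\ \sum_l\big(H(D_l|R)-I(T_l;D_l)\big)\\&\ge L(\delta-2\gamma)-(\delta+\gamma)H(T)\ \ge\ \delta H(Z|T)-3\gamma L.\end{aligned}$$
Scale by $z/L$, taking $\gamma$ small and then $L$ large. ∎

## V. Merging relays

We first derive necessary conditions that hold for any component. Call a set $\mathcal U$ of relays *upstream* if every link entering it comes from an input. Let $p_j$ be the total capacity from $x_j$ into $\mathcal U$, and let $q_j$ be the remaining capacity leaving $x_j$. Let $d$ be the total capacity leaving $\mathcal U$.

**Theorem 1.** *Suppose that $Y(\mathbf a;c)\preceq\mathcal N$. Let $\mathcal U$ be an upstream set of $\mathcal N$, let $J$ be a set of input indices, and let $i\notin J$. If $a_J>c$, then*
$$d\ge\sum_{j\in J}(a_j-q_j)-(a_J-c)\frac{p_i}{a_i}.\tag{11}$$
*If $\delta\in[0,1]$ and $a_J+\delta a_i\le c$, then*
$$d\ge\sum_{j\in J}(a_j-q_j)+\delta(a_i-q_i).\tag{12}$$

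*Proof.* Consider any code for $(X_1,\dots,X_k;W)$ on $\rho\mathcal N$. Let $P_j$, $Q_j$ and $U$ be the tuples on the links counted by $p_j$, $q_j$ and $d$. Their entropies are at most $\rho p_j$, $\rho q_j$ and $\rho d$. They satisfy $P_j,Q_j\le X_j$, $U\le P$ and $W\le UQ$.

For both inequalities, we begin with independent variables $X_j^0$ of entropy $a_j$ and set $\rho=1+\epsilon/\min(a_1,\dots,a_k,c)$.

For (11), write $X_j^0=D_jE_j$ for $j\in J$, with independent parts chosen so that $D=(D_j)_j$ has entropy $c$. Then $E=(E_j)_j$ has entropy $a_J-c$. Glue the profile of Lemma 5 along $E$ and $Z=X_i^0$. Obtain $X_1,\dots,X_k$ by appending $S$ to one $X_j^0$ with $j\in J$, and put $W=DG$. These variables form a code on $\rho Y(\mathbf a;c)$, so Lemma 3 gives a code on $\rho\mathcal N$. Using $D\le UQ$ and Lemma 6,
$$\begin{aligned}a_J=H\big(DE\,\big|\,(X_j)_{j\notin J}\big)&\le H(U)+\sum_{j\in J}H(Q_j)+H(E|UQX_i)\\&\le\rho d+\rho\sum_{j\in J}q_j+(a_J-c)\Big(\frac{\rho p_i}{a_i}+\epsilon\Big).\end{aligned}$$
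Let $\epsilon\to0$.

For (12), we may assume that $a_J+\delta a_i>0$. Glue the profile of Lemma 7 along $Z=X_i^0$, and append $R$ to one input other than $i$. Put $W=(X_j^0)_{j\in J}\,D$, which has positive entropy for small $\epsilon$. Lemma 3 again gives a code on $\rho\mathcal N$. Let $O$ consist of $Q_i$, $R$ and the $X_j^0$ with $j\notin J\cup\{i\}$. Then $Q_j\le O$ for every $j\notin J$, so
$$\rho d+\rho\sum_{j\in J}q_j\ \ge\ H(W|O)\ =\ a_J+H(D|Q_iR)\ \ge\ a_J+\delta(a_i-\rho q_i)-\epsilon.$$
Again let $\epsilon\to0$. ∎

Now let $\mathcal N$ be a component in which each relay $v$ has exactly one outgoing link, of capacity $C(v)$. Inputs may feed any number of relays, and may also feed $y$ directly. Let $a_i$ be the total capacity leaving $x_i$, and let $c$ be the total capacity entering $y$. We *merge* $\mathcal N$ by replacing it with $Y(\mathbf a;c)$. Let $p_i(v)$ be the total capacity from $x_i$ into $v$ and into the relays from which $v$ can be reached.

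**Theorem 2.** *Suppose that every relay of $\mathcal N$ has exactly one outgoing link. Then $\mathcal N$ is equivalent to the merged component $Y(\mathbf a;c)$ if and only if every relay $v$ satisfies*
$$C(v)\ \ge\ \sum_ip_i(v)-(\bar a-c)^+\min_i\frac{p_i(v)}{a_i}.\tag{13}$$

*Proof.* The merged relay can perform all the operations of $\mathcal N$, so $\mathcal N\preceq Y(\mathbf a;c)$ always holds.

Suppose that $Y(\mathbf a;c)\preceq\mathcal N$. A relay $v$ and the relays that reach it form an upstream set, with $d=C(v)$, $p_j=p_j(v)$ and $q_j=a_j-p_j$. Choose $i$ minimizing $p_i/a_i$, and let $J$ contain all other indices. If $a_J>c$, then (11) is (13). Otherwise, apply (12) with $\delta=\min\{1,(c-a_J)/a_i\}$. Since $1-\delta=(\bar a-c)^+/a_i$, we again obtain (13).

Conversely, assume (13). If $c\ge\bar a$, all inputs can be forwarded to $y$, and Lemma 1 applies with $w(y)=1$. If $c<\bar a$, put $\mu(v)=\min_ip_i(v)/a_i$ and $\mu(y)=1$. Define
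$$w(v)=\mu(v)-\sum_{u\to v}\mu(u),$$
where the sum is over the relays with a link to $v$. These weights are nonnegative, because a minimum of sums is at least the sum of the minima. They sum to one by telescoping.

Saturate the links leaving $x_i$. Let each node $v$ absorb $a_iw(v)$ of this flow, and let each relay forward the remainder, which is $p_i(v)-a_i\mu(v)\ge0$. The link leaving $v$ also carries computed outputs at rate $c\mu(v)$. Its total load is the right side of (13), so Lemma 1 applies. ∎

When the merged component is compressing, Theorem 2 gives the following converses to the lemmas of [1].

i. *Two Y-networks in parallel.* Let the first receive a fraction $\alpha_i$ of input $i$. Adding the two instances of (13) gives $(\bar a-c)(\max_i\alpha_i-\min_i\alpha_i)\le0$. All $\alpha_i$ therefore have a common value $\alpha$, and (13) then forces output capacities $\alpha c$ and $(1-\alpha)c$. The proportionality assumed in [1, Lemma 1] is necessary.

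ii. *Two-input chains.* Suppose a relay is reached by all of the first input, of capacity $a$, and by a fraction $\sigma$ of the second. Then (13) reads $C(v)\ge(1-\sigma)a+\sigma c$. These are exactly the conditions of [1, Lemmas 2 and 3], including (1).

Theorem 1 also determines how much is lost below the threshold (1).

**Corollary 1.** *Let $\mathcal N$ be the two-relay chain of Section I, with $c<a+b+b'$. The largest $\lambda$ such that $\lambda Y(a,b+b';c)\preceq\mathcal N$ is*
$$\lambda^*=\min\Big\{1,\ \frac d{\min(a,c)},\ 1-\frac{d^*-d}{\max(a,c)}\Big\}.$$

*Proof.* Apply Theorem 1 to $\lambda Y(a,b+b';c)$. Taking $\mathcal U=\emptyset$ and $J=\{1\}$, in (11) or in (12) with $\delta=0$, gives $\lambda\le1$. Now let $\mathcal U$ consist of the first relay.

If $c<a$, then (12) with $J=\emptyset$, $i=1$ and $\delta=c/a$ gives $d\ge\lambda c$. Inequality (11) with $J=\{1\}$ gives $d\ge d^*-(1-\lambda)a$.

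If $c\ge a$, use (12) with $J=\{1\}$. The choice $\delta=0$ gives $d\ge\lambda a$, and the choice $\delta=(c-a)/(b+b')$ gives $d\ge d^*-(1-\lambda)c$.

For achievability, give the first relay weight $\theta$ and the second weight $1-\theta$ in Lemma 1. Take $\theta=\min\{1,(1-\beta)/\lambda\}$ if $c<a$, and $\theta=(1-\beta/\lambda)^+$ otherwise. For $\lambda\le1$, the input and output links have enough capacity. The middle link carries $\lambda(\theta c+(1-\theta)a)$, which in each case is the larger of the two lower bounds on $d$. ∎

When $d<d^*$ and $a\ne c$, this is strictly larger than the factor $d/d^*$ obtained in [1]. In the example of Section I with $d=1$, it gives $\lambda^*=3/4$ in place of $2/3$, whereas linear codes lose nothing.

## VI. Parallel Y-networks

Two parallel families of Y-networks might be equivalent even if neither is equivalent to a single Y-network. We show that, for compressing Y-networks, [1, Lemma 1] accounts for all such equivalences.

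Let $\mathcal N$ consist of finitely many Y-networks with the same inputs and output, with capacity vectors $\mathbf v_l=(a_{1l},\dots,a_{kl},c_l)$. Let $\mathcal N'$ be another such family, with vectors $\mathbf v'_m=(a'_{1m},\dots,a'_{km},c'_m)$. All entries are positive.

**Theorem 3.** *Suppose that every member of $\mathcal N$ is compressing.*

*(a) If $\mathcal N\preceq\mathcal N'$, then $\sum_l\mathbf v_l\le\sum_m\mathbf v'_m$ in each coordinate.*

*(b) If these two sums are equal, then $\mathcal N\preceq\mathcal N'$ if and only if there are $\theta_{lm}\ge0$ with*
$$\sum_m\theta_{lm}=1\ \text{ for all }l,\qquad \mathbf v'_m=\sum_l\theta_{lm}\mathbf v_l\ \text{ for all }m.\tag{14}$$

*(c) If every member of $\mathcal N'$ is also compressing, then $\mathcal N$ and $\mathcal N'$ are equivalent if and only if they become identical when, in each family, members with proportional vectors are merged.*

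*Proof.* If (14) holds, then $\mathcal N\preceq\mathcal N'$ by Lemma 1. For the other direction, assume that $\mathcal N\preceq\mathcal N'$.

Take independent variables $D_{il},E_{il}$ of positive entropy, which we call the *symbols of block $l$*, with
$$H(D_{il})+H(E_{il})=a_{il},\qquad\sum_iH(D_{il})=c_l.$$
This is possible because member $l$ is compressing. For each $l$, each $i\ne j$ and each $Z\in\{D_{il},E_{il}\}$, glue a profile from Lemma 5 along $E=E_{jl}$ and $Z$. Call these pairs $(E,Z)$ *tested*.

Let $X_j$ consist of the symbols $D_{jl},E_{jl}$ for all $l$, together with the $S$-variables attached to the $E_{jl}$. Let $W$ consist of $D=(D_{il})_{i,l}$ and all the $G$-variables. Assigning block $l$ to relay $l$ gives a code on $(1+O(\epsilon))\mathcal N$. Lemma 3 then gives a code on $(1+O(\epsilon))\mathcal N'$. In this code, let $P_m=(P_{im})_i$ be the inputs of relay $m$, and let $U_m$ be its output. Write $P=(P_m)_m$ and $U=(U_m)_m$.

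Apply Lemma 6 to each tested pair, once for the empty upstream set and once for each single relay of $\mathcal N'$. Restrict the profile to the symbols, the $X_i$ and the link variables, and take a subsequential limit as $\epsilon\to0$. In the limit, each $X_i$ is equivalent to the tuple of its symbols, the link variables obey the capacities of $\mathcal N'$, and $D\le U$. For each tested pair with $Z\le X_i$, we have
$$E\le PX_i,\qquad\frac{H(E|U_mP_{-m}X_i)}{H(E)}\le\theta_m(Z),\tag{15}$$
where
$$\theta_m(Z)\triangleq\frac{I(Z;P_{im})}{H(Z)}=\frac{I(Z;P_m)}{H(Z)}.$$

The first relation in (15), together with $D\le P$, gives $X_j\le PX_{-j}$. Hence
$$\sum_la_{jl}=H(X_j|X_{-j})\le H\big((P_{jm})_m\big)\le\sum_ma'_{jm}.$$
Also $\sum_lc_l=H(D)\le H(U)\le\sum_mc'_m$. This proves (a).

Now suppose that the totals are equal. Then all these inequalities are equalities, so the $P_{jm}$ are independent and $U\equiv D$. Because $U_m\le P_m$, the tuples $P_m$ remain independent given $D$. The $X_j$ are also independent given $D$, and remain so given $DP_{-m}$. For a tested pair with $E\le X_j$, it follows that
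$$H(E|U_mP_{-m}X_i)\ge H(E|DP_{-m}X_{-j})=H(E|DP_{-m}).$$
Define $\tau_m(E)=H(E|DP_{-m})/H(E)$. Then (15) gives $\tau_m(E)\le\theta_m(Z)$.

Equality of the totals also gives $X_j\equiv(P_{jm})_m$, so $E\le P$. Hence $H(E|DP_{-m})=I(E;P_m|DP_{-m})$. By the conditional independence of the $P_m$, this quantity is at least $I(E;P_m|DP_{<m})$. It is also at least $I(E;P_m|D)$, which is at least $I(E;P_m)$ because $E$ and $D$ are independent. These two bounds give
$$\sum_m\tau_m(E)\ge1,\qquad\tau_m(E)\ge\theta_m(E).$$

On the other hand, $\sum_m\theta_m(Z)\le1$, since the $P_m$ are independent. Therefore $\tau_m(E)=\theta_m(Z)$ for all $m$, and $\sum_m\theta_m(Z)=1$. Every symbol is the second member of some tested pair, so $\sum_m\theta_m(E)=1$ as well. It follows that $\theta_m(E)=\theta_m(Z)$ for every tested pair.

The tested pairs connect all the symbols of block $l$. Thus $\theta_m$ has a common value $\theta_{lm}$ on that block, and $\sum_m\theta_{lm}=1$. By the independence of the symbols and of the $P_m$,
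$$a'_{im}\ge I(X_i;P_{im})\ge\sum_l\theta_{lm}a_{il},\qquad c'_m\ge I(U;P_m)=I(D;P_m)\ge\sum_l\theta_{lm}c_l.$$
Summing over $m$ shows that equality holds throughout. This proves (b).

For (c), equivalent families have equal totals by (a), so (14) holds in both directions. For the Euclidean norm, (14) gives $\sum_m\|\mathbf v'_m\|\le\sum_l\|\mathbf v_l\|$, and the other direction gives the reverse inequality. Equality in the triangle inequality implies that $\mathbf v_l$ is proportional to $\mathbf v'_m$ whenever $\theta_{lm}>0$. The two families therefore have the same vector sum on every ray. Conversely, equal sums on every ray give (14) in both directions. ∎

## VII. Conclusions

For single-output components with at least two inputs, whose relays each have one outgoing link, merging is lossless in every host exactly when time sharing can simulate the merged relay. Time sharing also accounts for all equivalences between parallel families of compressing Y-networks. In these settings, a more permissive rule must use information about the surrounding network or restrict the class of codes.

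Our hosts are obtained by compactness, and we have not tried to make them small. For relays with several outgoing links, Theorem 1 gives necessary conditions but not a characterization. That case, components with several outputs, and the order between parallel families with unequal totals remain open.

## Appendix A: A host network for a given profile

We prove Lemma 3. Let $h$ be the given profile and $\mathcal A$ its set of variables. After dividing $h$ by $\rho$, we may assume that $\rho=1$.

**The host.** There is a message $M$ of nominal rate $h(\mathcal A)$. For each $J\subseteq\mathcal A$ with $h(J)>0$, the source of $M$ has links of capacities $h(J)$ and $h(\mathcal A)-h(J)$, each leading to its own node. Call their contents $F_J$ and $F'_J$. A link of capacity zero is omitted, and its content is taken to be constant. Likewise, $F_J$ is constant if $h(J)=0$. We write $F_v$ for $F_{\{v\}}$.

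A node *observes* a link if the head of that link is joined to it by a link of sufficiently large capacity. Input $x_i$ observes only $F_{X_i}$.

Let $O$ be a tuple of link contents, and let $h(J)>0$. A *check that $O$ determines $F_J$* has four parts:

1. a new message $K$ of nominal rate $h(J)$;
2. a link of capacity $h(J)$, with content $L$, whose tail observes only $K$ and $F_J$;
3. a sink that observes $L,O$ and demands $K$;
4. a sink that observes $L,K,F'_J$ and demands $M$.

For each $J$ with $h(J)>0$, the host checks that $(F_v)_{v\in J}$ determines $F_J$. It also checks that $F_J$ determines each $F_v$ with $v\in J$ and $h(\{v\})>0$. Finally, it checks that the data entering $y$ determine $F_W$. All links entering $y$ belong to the attached component. In every check, $O$ is a function of $M$ alone.

**The nominal rates lie in $\mathcal R(\mathcal H[\mathcal N])$.** Take a realization $\xi$ as in (2), and let $M$ index its support. For every pair $I,J\subseteq\mathcal A$ with $h(I\cup J)=h(J)$, record the position of $\xi_I$ among the values compatible with $\xi_J$. By quasi-uniformity, the whole record $\Omega$ has $o(n)$ bits. Given $\Omega$, every functional dependence in $h$ holds exactly.

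Let $F_J=(\xi_J,\Omega)$, and let $F'_J$ be the position of $\xi_{\mathcal A}$ among the values compatible with $\xi_J$. If the link for $F'_J$ was omitted, this position is already part of $\Omega$. On each link $e$ of $\mathcal N$, send $(\xi_{U_e},\Omega)$, which the tail of $e$ can compute.

In every check, $O$ now determines $F_J$. Let $K$ have the same bit length as $F_J$, and send $L=K\oplus F_J$. All demands are met without error. Each link carries at most $nC_e+o(n)$ bits and has positive capacity, so block length $n+o(n)$ suffices. The rates converge to the nominal rates.

**Recovering the profile.** Since $\mathcal N\preceq\mathcal N'$, there are codes for $\mathcal H[\mathcal N']$ whose rates tend to the nominal rates and whose error probabilities tend to zero. Normalize the joint entropies of their messages and link contents by the block length, and take a subsequential limit. By Fano's inequality, each demand becomes a functional dependence in the limiting profile.

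Consider a check. From $K\le LO\le LM$ we get $H(L|M)\ge H(K)=h(J)\ge H(L)$, so $L$ is independent of $M$. From $M\le LKF'_J$ we get $I(M;LK)\ge h(J)$. Since $K$ is independent of $M$ and $L\le KF_J$, we also have $I(M;LK)=I(F_J;LK)$. As $H(F_J)\le h(J)$, it follows that
$$H(F_J)=h(J),\qquad F_J\le LK\le LO.$$
Both $F_J$ and $O$ are functions of $M$, and $L$ is independent of $M$. Hence $H(F_J|O)=H(F_J|LO)=0$.

The checks therefore give $F_J\equiv(F_v)_{v\in J}$ and $H(F_J)=h(J)$ for every $J$. Identifying $F_v$ with $v$ makes the limiting profile an extension of $h$. By the last check, its variables on the links of $\mathcal N'$ form a code for $(X_1,\dots,X_k;W)$. ∎
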